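# The Price of Reusing Samples in Adaptive Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretization based algorithms for reinforcement learning reuse samples in two ways. A region that is split hands its whole history to every child (*inheritance*), and a model-based algorithm plans against all transitions ever seen from a region (*pooling*). We ask what this reuse costs, and show that each form can cost a factor exponential in the horizon. For every $\eta>0$ and a horizon of only $H=O(\log K)$, we construct deterministic two-action problems on which AdaQL, AdaMB and net-based UCBVI have regret $\tilde\Omega(K^{1-\eta})$ over $K$ episodes. The first and third constructions contradict bounds stated by Sinclair, Banerjee and Yu. The second shows that their model-based guarantee cannot be extended to their model-free assumption.

We also determine how much reuse is safe. Children may inherit all samples if they divide their parent's count. A planner that assumes only a Lipschitz $Q^\star$ must forget at nearly the rate of Q-learning, and that rate suffices.

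## 1 Introduction

Discretization turns a continuous control problem into a table, and adaptive discretization keeps the table small by refining it only where data accumulate. Sinclair, Banerjee and Yu [1] give a unified treatment of two such algorithms. For the model-free algorithm AdaQL they assume only that the optimal $Q$-function is Lipschitz. For the model-based algorithm AdaMB they assume Lipschitz rewards and dynamics. Their bounds are polynomial in the horizon and the Lipschitz constants, as is the bound they list for UCBVI on a fixed net.

All three algorithms use a sample long after collecting it. In AdaQL each child of a ball starts with the estimate and the count of its parent. AdaMB and UCBVI replan against the uniform average of all past transitions. In a bandit problem these choices only add a bias proportional to the diameter of a ball. In reinforcement learning a sample also carries the estimation error of the next step, so reuse can compound over the horizon.

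Does it compound, or is this only an obstacle in the analysis? We show that it does.

### 1.1 Our Contributions

**Informal Theorem.** *Inheritance of counts and pooling of transitions can each keep the regret above $K^{1-\eta}/\mathrm{poly}(H)$ until $K=2^{\Omega(H)}$. If a planner gives its $t$-th sample weight at most $\Lambda/t$, a polynomial guarantee for Lipschitz $Q^\star$ requires $\Lambda=\Omega(H/\log^2H)$, and $\Lambda=O(H/\log H)$ is enough.*

| Algorithm | Assumptions met | Stated in [1] | This paper |
|---|---|---|---|
| AdaQL, $d=3$ | model-free and model-based | $\tilde O(K^{4/5})$ | $\tilde\Omega(K^{1-\eta})$ |
| Net-based UCBVI, $d=2$ | both, with one initial state | $\tilde O(K^{5/6})$ | $\tilde\Omega(K^{1-\eta})$ |
| AdaMB, $d=1$ | model-free | none | $\tilde\Omega(K^{1-\eta})$ |
| AdaDiv (Section 3.3) | model-free | none | $\tilde O(K^{\frac{z+1}{z+2}})$ |

*Table 1: Regret at horizon $H=C_\eta\log K$. Here $d$ is the state dimension and $z$ is the zooming dimension.*

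The lower bounds are our main results. In every instance $Q^\star$ does not depend on the state, so the failure is not caused by approximation error. The upper bound for AdaDiv shows that the two forms of reuse are the cause, and that our exponents are nearly sharp.

### 1.2 Motivating Examples

**Inheritance**: A ball with count $t$ remembers roughly its last $t/H$ targets. If those targets were too high, its estimate stays too high for about $t/H$ more visits. It therefore passes on about as much error as it received. If the ball splits at that moment, every child passes on that much.

**Pooling**: Suppose the two actions at a cell lead to cells $U_0$ and $U_1$. The first $M$ episodes take this route and continue to a poorly known region. The next $M$ episodes enter the busier of $U_0,U_1$ from elsewhere and continue to a well known region. In the pooled model, a constant fraction of the later traffic appears to reach the poorly known region. The earlier traffic can still reach it with certainty, by choosing the other action. In two steps, the traffic that appears able to reach the region has grown by a constant factor.

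### 1.3 Related Work

**Adaptive Discretization**: AdaQL originates in [2]. The closest earlier work is the corrected version of Cao and Krishnamurthy [3]. They observed that inheritance breaks the regrouping step of the Q-learning analysis. They replaced inheritance by a buffering phase and proved regret $\tilde O(H^{5/2+1/(2z+4)}K^{(z+1)/(z+2)})$. The gap in the proof is thus their discovery. To our knowledge it was not known whether the algorithm itself fails.

**Q-Learning with Aggregation**: The step size $(H+1)/(H+t)$ is due to Jin et al. [4]. On a fixed partition it gives regret polynomial in $H$ whenever $Q^\star$ is nearly constant on cells [5, 6]. The step size $1/t$ is understood to risk an exponential blow-up because it retains stale targets [4, 6]. A planner has no stale targets, so that explanation does not apply to it.

**Planning with Aggregation**: Li, Walsh and Littman [7] distinguish abstractions that preserve $Q^\star$ from those that preserve the model. Starre et al. [8] prove guarantees for R-max under approximate abstractions of the second kind. For offline policy evaluation, Jia et al. [9] show that coverage in an aggregated model can be exponentially worse than in the true one. Our pooling construction is an online relative of this effect, in which the learner chooses its own data. Sun et al. [10] separate model-based from model-free methods in the opposite direction, for learners that are given a realizable model class.

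### 1.4 Outline of Paper

Section 2 gives the model and Section 3 the algorithms. Section 4 states the results and Section 5 sketches their proofs. Complete proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 MDP and Regret

We use the model of [1]. An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, rewards in $[0,1]$ with means $r_h$, and kernels $T_h$. Episode $k\le K$ starts at an arbitrary state $X_1^k$. Its policy $\pi^k$ produces $(X_h^k,A_h^k,R_h^k)_{h\le H}$. We write

$$\mathrm{gap}_h(x,a)=V_h^\star(x)-Q_h^\star(x,a),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(X_1^k).$$

### 2.2 Metric Space and Lipschitz Assumptions

The space $\mathcal S\times\mathcal A$ carries the maximum of the state and action metrics, and has diameter one.

**Assumption 1** (Model-Free Lipschitz). Each $Q_h^\star$, and hence each $V_h^\star$, is $L_V$-Lipschitz.

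**Assumption 2** (Model-Based Lipschitz). Each $r_h$ is $L_r$-Lipschitz, and each $T_h$ is $L_T$-Lipschitz in the 1-Wasserstein metric.

Our lower bounds take $\mathcal S=[0,1]^d$ with the sup norm and $\mathcal A=\{0,1\}$. It suffices to define deterministic transitions on finitely many pairs. McShane's theorem [11], applied to each coordinate and followed by clipping to $[0,1]$, extends them with the same Lipschitz constant.

### 2.3 Partitions and Zooming Dimension

A hierarchical partition is a tree of nested product regions, called balls, rooted at $\mathcal S\times\mathcal A$. Balls of level $\ell$ have diameter at most $2^{-\ell}$ and $2^{-\ell}$-separated centers. We write $\mathrm{diam}(B)=2^{-\ell}$, and let $m\ge2$ bound the number of children. On $[0,1]^d\times\{0,1\}$ we use the dyadic partition, in which a ball of level $\ell\ge1$ is a half-open dyadic cube times one action.

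The step $h$ zooming dimension is at most $z_h$, with constant $c_h$, if for all $r\in(0,1]$ the set

$$Z_h^r=\{(x,a):\mathrm{gap}_h(x,a)\le(9L_V+4)(H+1)r\}$$

has $r$-packing number at most $c_hr^{-z_h}$. On $[0,1]^d\times\{0,1\}$ one can always take $z_h=d$ and $c_h=2^{d+1}$.

## 3 Algorithms

Every algorithm below keeps, for each step, a partition into active balls with estimates $\bar Q_h(B)$. Let $\bar Q_h^{\max}(x)$ be the largest estimate among active balls whose state region contains $x$. At $X_h^k$ the algorithm selects a ball $B_h^k$ attaining this maximum and plays an action in it. We set $\bar V_{H+1}=0$.

The *samples* of a ball are the episodes in which it or an ancestor was selected, and their number is its *count*. A *lineage* is the sequence of active balls containing a fixed state–action pair.

A ball carries weights $w_i$ on its samples. A new sample receives a weight $\alpha$, the *step size*, and the other weights are multiplied by $1-\alpha$. The first step size is one, and children copy their parent's weights. Put

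$$\bar D(B)=\sum_iw_i\,\mathrm{diam}(B_h^i).$$

### 3.1 AdaQL

Estimates start at $H-h+1$, and $\bar V_h=\min\{H,\bar Q_h^{\max}\}$. When the selected ball reaches count $t$, it is updated by

$$\bar Q_h(B)\leftarrow(1-\alpha_t)\bar Q_h(B)+\alpha_t\big(R_h^k+\bar V_{h+1}(X_{h+1}^k)+b_t\big),\qquad\alpha_t=\frac{H+1}{H+t}.$$

A ball of level $\ell$ splits when its count reaches $n_\ell=\lceil\tilde C^24^\ell\rceil$. Each child copies its estimate and count. We use only that, for some $\beta\ge H$,

$$1\le\tilde C\le\beta,\qquad t^{-1/2}+\mathrm{diam}(B)\le b_t\le\beta t^{-1/2}.\tag{1}$$

The constants of [1], with any input $L_V\ge1$, satisfy (1) with $\beta=\tilde O(L_VH^{3/2})$.

### 3.2 Planners

**Definition 3.1.** A *planner* with forgetting rate $\Lambda\ge1$ and bonus scale $\beta\ge H$ is a deterministic algorithm with the following properties.

* **(P1)** The step size of a ball's $t$-th sample is at most $\Lambda/t$.
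* **(P2)** Balls of count zero have estimate at least one. After each episode, for $h=H,\dots,1$, every ball of count $t\ge1$ is recomputed as
$$\bar Q_h(B)=\sum_iw_i\big(R_h^i+\bar V_{h+1}(X_{h+1}^i)\big)+b_h(B),\qquad \frac1t\le b_h(B)\le\frac\beta{\sqrt t}.$$
The result may be capped at its previous value or at a constant that is at least one.
* **(P3)** We have $0\le\bar V_h\le\beta$. At the start of episode $k$, if $B_h^k$ has count $t\ge1$, then $\bar V_h(X_h^k)\le\bar Q_h(B_h^k)+\beta/\sqrt t$.
* **(P4)** If $\psi:\mathcal S\to[0,1]$ is a test function and $\bar Q_h^{\max}\ge\psi$ has held at all times so far, then $\bar V_h\ge\psi$.

An *adaptive planner* refines the dyadic partition by any rule, at most one level per episode, and has $b_h(B)\ge\bar D(B)$. Its test functions are the 1-Lipschitz functions.

A *grid planner* uses a fixed uniform grid with at least two cells per side, and one ball per cell and action. Its test functions are the functions constant on cells, and $\bar V_h$ is constant on cells.

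A grid planner is *balanced* if it behaves as follows at any cell where all earlier visits gave zero reward and moved to the same next cell. It plays the action used less often there, and action 0 in a tie.

AdaMB is an adaptive planner with $\Lambda=1$. UCBVI [12] on a grid, with step-dependent counts and Hoeffding bonuses, is a grid planner with $\Lambda=1$. It is balanced when ties go to the less used action and then to action 0. Appendix D checks these claims.

### 3.3 AdaDiv

AdaDiv keeps inheritance but divides the count among the children. Fix $\Lambda\ge2$ and $K\ge2$, and set

$$\iota=\ln\big(4HK^2m^{\log_2K}\big),\qquad\sigma^2=m\Lambda H^2\iota.$$

Each ball has a *mass* $\mu$, initially $\Lambda-1$ at the root. A selection raises $\mu$ by one and then uses step size $\Lambda/\mu$. A ball of level $\ell$ splits once $\mu\ge\sigma^24^\ell$, and **each child receives mass $\mu/m$**. The estimates are

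$$\bar Q_h(B)=\sum_iw_i(R_h^i+U_h^i)+b(B),$$

where $b(B)=H$ at the root and $b(B)=(4L_V+2)\,\mathrm{diam}(B)$ elsewhere.

In the *model-free* version, $U_h^i$ is the value of $\min\{H,\bar Q^{\max}_{h+1}(X_{h+1}^i)\}$ at the start of episode $i$. In the *planning* version, it is the smallest value that this quantity has taken so far. In both, $U_H^i=0$. Taking $\Lambda=H+1$ and copying the mass instead of dividing it gives the step sizes of AdaQL.

## 4 Main Results

Throughout, $C$ is a sufficiently large absolute constant and $\eta\in(0,1/4]$.

### 4.1 Lower Bound for Inheritance

**Theorem 4.1.** *Suppose AdaQL satisfies (1), $K\ge\beta^C$, and $H\ge C\log K\log(1/\eta)$. Then there are a deterministic MDP on $[0,1]^3\times\{0,1\}$ and a fixed sequence of initial states for which*

$$\mathrm{Regret}(K)\ge K^{1-\eta}/\beta^C.$$

*The MDP satisfies Assumptions 1 and 2 with $L_V=L_r=L_T=1$.*

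**Comparison to the Stated Bound**: For $H=\Theta(\log K)$, the scale $\beta$ is polylogarithmic in $K$. Theorem 4.1 of [1] would give regret $\tilde O(K^{4/5})$ on this instance, so its AdaQL case does not hold as stated. The step that fails is the regrouping in its Lemma F.1, the issue identified in [3].

### 4.2 Lower Bound for Pooling

**Theorem 4.2.** *Consider a planner with $K\ge\beta^C$ and $H\ge C\Lambda\log K\log(\Lambda/\eta)$. In each case below there are a deterministic MDP satisfying Assumption 1 with $L_V=1$ and a fixed sequence of initial states for which*

$$\mathrm{Regret}(K)\ge K^{1-\eta}/\beta^C.$$

1. *The planner is adaptive and $\mathcal S=[0,1]$.*
2. *The planner is a grid planner and $\mathcal S=[0,1]^2$. Here the MDP also satisfies Assumption 2 with $L_r=1$ and $L_T=1/2$. If the planner is balanced, all episodes can start at the same state.*

**Comparison Between Model-Free and Model-Based Methods**: The single-start instance in part 2 visits at most eight balls per step, and $Q^\star$ is constant on each. Optimistic Q-learning on the same grid therefore has regret $\tilde O(\sqrt{H^5K})$ [6]. On one contracting deterministic MDP, Q-learning is thus exponentially better in $H$ than UCBVI. Since every mesh is covered, the bound for net-based UCBVI in Table 1 of [1], obtained there by an informal calculation, also fails.

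**The Role of the Assumptions**: Part 1 does not contradict the guarantee for AdaMB in [1], because its instance has very large $L_T$. It shows that Assumption 2 cannot be replaced there by Assumption 1.

### 4.3 Regret Minimization Guarantees

**Theorem 4.3.** *Under Assumption 1, both versions of AdaDiv satisfy*

$$\mathbb E[\mathrm{Regret}(K)]\le C\rho^H\Big(H^2\sigma^2+(1+L_V)\sum_{h=1}^H(c_h\sigma^2)^{\frac1{z_h+2}}K^{\frac{z_h+1}{z_h+2}}\Big),\qquad\rho=\frac\Lambda{\Lambda-1}.$$

*If children copy the mass instead, and $3^{\Lambda-1}\ge2m$, the same bound holds with $\rho=2m\Lambda/(\Lambda-1)$.*

**Comparison to the Lower Bounds**: Let $\Lambda=H+1$ and let $z$ bound every $z_h$. Dividing the mass gives regret $\tilde O(H^{1+3/(z+2)}K^{(z+1)/(z+2)}+H^5)$. The leading term is no larger than the one stated in [1] and is smaller than the one in [3]. Copying the mass multiplies this bound by $(2m)^H$, so a single exponential is the right order for the cost of inheritance.

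**Corollary 4.4.** *Consider adaptive planners on $[0,1]\times\{0,1\}$ with $\Lambda=\Lambda(H)$ and $\beta\le\mathrm{poly}(H,\log K)$. A guarantee of the form $\mathrm{poly}(H,\log K)K^{1-\epsilon}$, for some $\epsilon>0$ and under Assumption 1 with $L_V=1$, requires $\Lambda=\Omega(H/\log^2H)$. Such a guarantee is attained with $\Lambda=O(H/\log H)$.*

*Proof.* Take $\eta=\min\{\epsilon/2,1/4\}$ and $K=H^A$ for a large constant integer $A$. For large $H$ the conclusion of Theorem 4.2 would violate the guarantee, so its condition on $H$ must fail. This gives the lower bound. Conversely, the planning version of AdaDiv with parameter $2+H/\ln H$ has $\rho^H\le H$. By Appendix D it is an adaptive planner with forgetting rate $O(H/\log H)$. ∎

## 5 Proof Sketch

Both lower bounds turn a small amount of optimism late in the episode into a long-lasting overestimate of a bad first action.

### 5.1 Copying Stored Error (Appendix A)

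Consider a chain of $q$ balls at consecutive steps, each with step size $1/\tau$. About $\frac54q\tau$ inflated targets raise all its estimates, and it then supplies inflated targets for $\frac34q\tau$ episodes. We raise the chain just before it splits into eight copies. Seven copies supply $\frac{21}4q\tau$ inflated targets. A chain one level deeper has step size about $1/(4\tau)$ and needs only $5q\tau$. The supply therefore quadruples every $q$ steps.

### 5.2 Following Old Transitions (Appendix B)

We chain together copies of the pooling example. Through the shared cell, the pooled model lets the planner switch from the path of a recent episode to that of an older one. Through the other cell, it lets the planner avoid switching back. Hence some policy of the model reaches a cell that only the first few episodes ever visited, and collects its large bonus. To use a single initial state, we let the MDP read the episode number from the planner's own alternation between equivalent actions.

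### 5.3 Conservation of Mass (Appendix C)

Sum, over the active balls, the mass times the average next-step error. Each update adds $\Lambda$ times the error received and removes $\Lambda-1$ times the error passed on. Dividing the mass at a split cannot increase the sum, whereas copying it can.

## 6 Conclusion

Inheritance of counts and uniform pooling can each turn a polynomial dependence on the horizon into an exponential one. Dividing counts and forgetting old transitions remove the problem.

Our lower bounds are worst-case statements about classes of algorithms, with unoptimized constants. They do not predict behavior at the short horizons used in the experiments of [1]. The constructions for AdaQL and AdaMB use varying initial states, as that model allows, and we do not know whether one initial state suffices. A factor $\log H$ also remains open in Corollary 4.4.

## A Lower Bound for AdaQL

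### A.1 Construction

**Parameters**: Let $q=\lceil40\ln(6/\eta)\rceil$ and $\theta=e^{-q/40}\le\eta/6$. Let $N_0=\lceil C_1\beta^{10}\rceil+n_0$, where $C_1$ is the absolute constant of Lemma A.1. Put

$$t_j=n_{\ell_0+j},\qquad\tau_j=\frac1{\alpha_{t_j}}=\frac{H+t_j}{H+1},\qquad\delta_j=t_1^{-1/2}(1-\theta)^{2j},$$

where $\ell_0\ge1$ is the least level for which $\tau_0\ge40N_0$. Then $t_1\le\beta^{O(1)}$, $3t_{j-1}\le t_j\le4t_{j-1}$ and $\tau_j\le4\tau_{j-1}$.

Let $J$ be the largest index with $2t_J\le K$, so that $1\le J\le\log_2K$ and $t_J>K/8$. The hypothesis on $H$ gives $H\ge\max\{10q,\,1+q(J+1)\}$. In particular $q\tau_j\le t_j/5$.

**Rewards**: Let $g=\delta_J/2$. Set $r_1(x,a)=ga$, and $r_h(x,a)=1-a$ for $h\ge2$. Whatever the transitions, $Q_h^\star$ is independent of the state and 1-Lipschitz. Action 0 has gap $g$ at step 1, and action 1 has gap one at later steps.

**Schedule**: For $1\le j\le J$ define the window of episodes

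$$I_j=\big(t_j-\lceil\tfrac54q\tau_j\rceil-N_0,\ t_j+N_0\big].$$

It begins after episode $t_{j-1}+N_0$. We have

$$|I_j|\le5q\tau_{j-1}+2N_0+1\le7\lfloor\tfrac34q\tau_{j-1}\rfloor,$$

so we can cut $I_j$ into seven consecutive pieces of length at most $\frac34q\tau_{j-1}$. Let $I_{J+1}$ be a single piece, consisting of the $\lfloor\frac34q\tau_J\rfloor$ episodes after $I_J$. It ends by episode $K$.

For $0\le j\le J$, define the *label* $\lambda_j(k)\in\{0,\dots,7\}$ to be $c$ if $k$ lies in the $c$-th piece of $I_{j+1}$, and 0 if $k\notin I_{j+1}$.

**States**: Divide steps $2,\dots,H$ into consecutive blocks numbered $J,J-1,\dots,0$. Each has $q$ steps, except that block 0 takes all remaining steps. Let $p_j$ be the center of the cube $[0,2^{-\ell_0-j})^3$. List $\{\pm1\}^3$ as $s_0,\dots,s_7$ and put $\varepsilon_h=4^{-K}(8K)^{-h}$. For a step $h$ in block $j$ define

$$x_h^k=p_j+\varepsilon_h(1+k/K)\,s_{\lambda_j(k)},\qquad y_h=\Big(1-\frac h{2H+2}\Big)\mathbf 1.$$

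The initial state $x_1^k$ is $\varepsilon_1(1+k/K)\mathbf 1$ for $k\notin I_{J+1}$, and $\mathbf 1$ minus this vector for $k\in I_{J+1}$. At a given step, states with the same label (at step 1, near the same corner) share a dyadic cube at every level that AdaQL can reach.

**Transitions**: From $x_h^k$, action 0 leads to $x_{h+1}^k$ and action 1 leads to $y_{h+1}$. The one exception is that, for $k\notin I_{J+1}$, both actions at $x_1^k$ lead to $x_2^k$. Both actions at $y_h$ lead to $y_{h+1}$. The last transition is constant.

These maps are 1-Lipschitz. Pairs with different actions are at distance one, so consider pairs with the same action.

* States $x_h^k\ne x_h^{k'}$ near the same point are at least $\varepsilon_h/K$ apart. Their images are at most $4\varepsilon_{h+1}$ apart.
* The distance from $y_h$ to the current center $p_j$ drops by at least $1/(2H+2)\ge4\varepsilon_h$ per step.
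* Initial states near opposite corners are at least $1-4\varepsilon_1$ apart. Their images are at most $1-1/(H+1)$ apart.

### A.2 Optimism and Exits

The *excess* of a non-root ball with action $a$ is $e(B)=\bar Q_h(B)-Q_h^\star(\cdot,a)$. For the root it is $\bar Q_h(B)-V_h^\star$. Let $e_h(x)=\bar V_h(x)-V_h^\star$. A non-root update reads

$$e(B)\leftarrow(1-\alpha_t)e(B)+\alpha_t\big(e_{h+1}(X_{h+1}^k)+b_t\big).\tag{2}$$

At the root, (2) holds as a lower bound with $b_t-1\ge t^{-1/2}$ in place of $b_t$. By induction, all $e(B)$ and $e_h(x)$ are nonnegative, and

$$e(B)\ge t^{-1/2}\quad\text{for every ball of count }t\ge1.\tag{3}$$

For $h\ge2$, action 0 is optimal and $H-V_h^\star\ge1$. Hence $e_h(x)\ge\min\{1,e(B)\}$, where $B$ is the active ball containing $(x,0)$.

All roots split at the end of episode $n_0$. An *exit* is a later play of action 1 at a state $x_h^k$ with $h\ge2$ or $k\in I_{J+1}$.

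**Lemma A.1.** *Suppose that $N$ exits have occurred by the end of some episode, and that at each the selected ball had excess at least $\gamma>0$. Then $N\le C_1\beta^{10}/\gamma^2$.*

*Proof.* Assume $N\ge1$. Along a lineage, let $e_t$ be the excess at count $t$ and $u_t$ the bracket in (2). For $t>n_0$,

$$(H+t)e_t=(H+t-1)e_{t-1}-He_{t-1}+(H+1)u_t.$$

We have $e_{n_0}\le3\beta$ and $n_0\le2\beta^2$. If the lineage is selected at most $N$ times after episode $n_0$, summing over these selections gives

$$\sum e_{t-1}\le13\beta^3\sqrt N+\Big(1+\frac1H\Big)\sum e_{h+1}(X_{h+1}^k).\tag{4}$$

After episode $n_0$, the states $y_h$ are visited only in episodes with an exit. Let $S_h$ be the sum of $e_h(y_h)$ over these visits. Each term is at most the excess of the selected ball. Applying (4) to the two lineages at $y_h$ gives $S_h\le26\beta^3\sqrt N+(1+1/H)S_{h+1}$. Thus $S_h=O(\beta^4\sqrt N)$.

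The exits at a given step belong to at most eight lineages, and every selection in these lineages is an exit. Applying (4) to each and summing over the steps gives $\gamma N=O(\beta^5\sqrt N)$. ∎

At an exit with $h\ge2$, the selected estimate is at least $V_h^\star$, so the excess is at least one. Call an episode *regular* if it comes after episode $n_0$ and has no exit. By Lemma A.1, at most $N_0$ episodes before $I_{J+1}$ are not regular.

A regular episode plays $(x_h^k,0)$ at every $h\ge2$. Therefore, at each step of block $j$, the ball $[0,2^{-\ell_0-j})^3\times\{0\}$ splits in an episode in $[t_j,t_j+N_0]$. Its eight children correspond to the eight labels. A child with label $c\ge1$ is not selected before the $c$-th piece of $I_{j+1}$.

### A.3 Amplification

**Lemma A.2.** *Let $0\le j\le J$ and let $h$ be the first step of block $j$. At the start of every episode $k\in I_{j+1}$, we have $e_h(x_h^k)\ge\delta_j$.*

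*Proof.* We use induction on $j$.

*Base Case*: The relevant child has count at most $t_0+\frac34q\tau_0\le t_1$, so (3) applies.

*Step Case*: Number the steps of block $j$ backwards as $i=1,\dots,q$. Let

$$F_s(i)=\Pr(\mathrm{Bin}(s,1/\tau_j)\ge i).$$

This is nonincreasing in $i$, has $F_s(0)=1$, and satisfies

$$F_{s+1}(i)=(1-1/\tau_j)F_s(i)+F_s(i-1)/\tau_j.$$

First consider $I_j$, during which $\lambda_j=0$. Let $v_i$ be the excess of the active ball for label 0 and action 0 at position $i$. Put $v_0=\delta_{j-1}$. Any update of $v_i$ in this window has target at least $\min\{1,v_{i-1}\}$. For $i=1$ this is the induction hypothesis.

We claim that $v_i\ge\delta_{j-1}F_s(i)$, where $s$ counts the completed regular episodes of $I_j$ with index at most $t_j$. This holds at $s=0$. An update with any step size preserves it, because $F_s(i-1)\ge F_s(i)$. A counted episode updates every $v_i$ with step size at least $1/\tau_j$, which gives the bound for $s+1$.

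By the end of episode $t_j$ we have $s\ge\frac54q\tau_j$. Chernoff's bound then gives $F_s(i)\ge1-e^{-q/40}$ for all $i\le q$. So every child in block $j$ is born with excess at least $\delta'=(1-\theta)\delta_{j-1}$.

Now consider the $c$-th piece of $I_{j+1}$. Let $v_i$ refer to label $c$, and put $v_0=0$. All step sizes are now at most $1/\tau_j$, and we regard a missing update as one with step size zero. Since $1-F_s(i)$ is nondecreasing in $i$, induction on $s$ gives $v_i\ge\delta'(1-F_s(i))$ after $s$ episodes of the piece.

For $s\le\frac34q\tau_j$, Chernoff's bound gives $F_s(q)\le e^{-q/36}\le\theta$. Hence $v_q\ge(1-\theta)^2\delta_{j-1}=\delta_j$ throughout the piece. ∎

*Proof of Theorem 4.1.* Consider the step 1 lineage for action 0 near the corner $\mathbf 1$. By (3), it enters $I_{J+1}$ with excess at least $n_0^{-1/2}\ge2g$. By Lemma A.2, all its targets in $I_{J+1}$ are at least $\delta_J=2g$. Its excess therefore stays at least $2g$.

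So if action 1 is chosen at step 1 in this window, the selected ball has excess at least $g$. Lemma A.1 with $\gamma=g$ allows at most $N_0/g^2$ such episodes. Every other episode of the window has regret at least $g$, and hence

$$\mathrm{Regret}(K)\ge g\big(|I_{J+1}|-N_0/g^2\big).$$

Finally, $|I_{J+1}|\ge K/(16H)$ and $(1-\theta)^{2J}\ge e^{-4\theta J}\ge K^{-\eta}$. Thus $g\ge K^{-\eta}/\beta^{O(1)}$ and $N_0/g^2\le\beta^{O(1)}\sqrt K$. The result follows from $K\ge\beta^C$. ∎

## B Lower Bound for Planners

### B.1 Construction

**Sites**: We use four sites $\mathsf O,\mathsf N,\mathsf P,\mathsf Y$.

For an adaptive planner they are the intervals $[p,p+4^{-K}]$ with $p\in\{\frac18,\frac38,\frac58,\frac78\}$. A dyadic interval of level at most $K$ that meets a site contains it. The *territory* of a site is the set of points within $1/8$ of $p$.

For a grid planner the sites are the four cells around an interior vertex, and each is its own territory.

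At every step, give each episode its own point in each of $\mathsf O,\mathsf N,\mathsf P$, and use one common point in $\mathsf Y$. We can then run the planner and define the transitions of episode $k$ in terms of earlier episodes. Since the planner is deterministic, this yields one fixed MDP. Unused transitions lead to $\mathsf Y$.

In the grid case, place the points of step $h+1$ so close to the vertex that their diameter is at most half the least distance between points of step $h$. Every choice of transitions is then $\frac12$-Lipschitz.

**Parameters**: Let $M_0=\lceil8\Lambda\rceil$ and $M_j=M_{j-1}+\lfloor M_{j-1}/(8\Lambda)\rfloor$. Let $J$ be least with $M_J\ge K$. Since $M_j\ge(1+\frac1{16\Lambda})M_{j-1}$, we have $J\le18\Lambda\ln K$. Set

$$q=\lceil\log_2(36\Lambda/\eta)\rceil,\qquad\kappa=\frac1{M_0+65\beta^2},\qquad v_j=\kappa(1-2^{-q})^j,\qquad g=\frac{v_J}2.$$

Then $g\ge\kappa K^{-\eta}/2$. The hypothesis gives $\Lambda\le\beta$ and $H\ge2qJ+2\lceil\log_2K\rceil+2$.

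**Rewards**: Action 1 at step 1 earns $g$, and all other rewards are zero. Thus $Q^\star$ is independent of the state, and we may take $L_V=L_r=1$.

**Transitions**: Every episode starts in $\mathsf P$. Action 1 sends it to $\mathsf Y$ for all remaining steps. The episodes that choose action 0 are given *ranks* $1,2,\dots$ in order of occurrence. They traverse blocks $J,J-1,\dots,1$, each made of $q$ *gates* of two steps.

In block $j$, an episode is *old* if its rank is at most $M_{j-1}$, and *new* if its rank lies in $(M_{j-1},M_j]$. Higher ranks stay in $\mathsf P$. Write $U_0=\mathsf O$ and $U_1=\mathsf N$. Each gate works as follows.

* At its first step, old episodes are in $\mathsf O$ and new episodes are in $\mathsf N$.
* At its second step, an old episode is in $U_a$, where $a$ is the action it has just played. A new episode is in $U_{a^\star}$, where $a^\star$ is an action played by at least half of the old episodes at the first step of this gate.

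All old episodes precede all new ones, so $a^\star$ is determined when it is needed. After block 1, ranks up to $M_0$ stay in $\mathsf O$ and higher ranks stay in $\mathsf P$.

### B.2 Own and Foreign Samples

Fix a step, a site, a point $x$ in its territory and an action $a$. Let $B$ be the active ball containing $(x,a)$. A sample of $B$ is *own* if it visited this site and played $a$, and *foreign* otherwise. We use three facts.

* **(F1)** If an own visit is a sample of $B$, so is every earlier own visit.
* **(F2)** Foreign samples have total weight at most $8b_h(B)$.
* **(F3)** There are at most $65\beta^2$ foreign samples.

(F1) holds because the state region of the ball that recorded the visit contains the whole site. A grid planner has no foreign samples. An adaptive planner records them only in balls of diameter at least $1/8$, so (F2) follows from $b_h\ge\bar D$. Such a ball, while active with count $t\ge1$, satisfies $1/8\le\bar D\le\beta/\sqrt t$. This gives (F3).

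Say that a site has *height* $v\in[0,\kappa]$ at step $h$ if $\bar V_h\ge v$ on it at all times. To show this, it suffices to show that $\bar Q_h^{\max}\ge v$ on its territory at all times. Indeed, apply (P4) to $(v-\mathrm{dist}(\cdot,\text{site}))_+$ or, on a grid, to $v$ times the indicator of the cell.

**Lemma B.1.** *Fix a step, a site, an action $a$ and $v\in[0,\kappa]$. Assign to each own sample a height of the site it moves to, and to each foreign sample the value $\kappa$. Suppose the weighted average of these values is at least $v$, at all times, for every ball $B$ as above with positive count. Then all balls $B$ as above have estimate at least $v$, and the site has height $v$.*

*Proof.* Rewards and values are nonnegative. By (F2) and $\kappa\le1/8$, the bonus is at least $\kappa$ times the foreign weight. So the expression in (P2) is at least $v$ at all times. Initial values and constant caps are at least one, so capping preserves the bound. ∎

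### B.3 Regret Bound

**Lemma B.2.** *At all times, the step 1 estimate of action 0 in $\mathsf P$ is at least $2g$.*

*Proof.* At the first step after block 1, the site $\mathsf O$ is visited at most $M_0$ times. By (F3), all balls over its territory have count at most $1/\kappa$. Since $b_h\ge1/t$, it has height $v_0=\kappa$.

Consider a gate of block $j$. Suppose that, after it, old episodes land on sites of height $v$ and new episodes on sites of height $v'\le v$.

At the second step, only old episodes visit $U_{1-a^\star}$, so it has height $v$ by Lemma B.1. If no new episode ever occurs, the same holds for $U_{a^\star}$. Otherwise some action was played in $U_{a^\star}$ by at least $M_{j-1}/4$ old episodes. By (F1) and (P1), each new own sample for that action enters with weight at most $4\Lambda/M_{j-1}$, and weights never grow. There are at most $M_{j-1}/(8\Lambda)$ new episodes, so their total weight is at most $1/2$. Hence $U_{a^\star}$ has height $(v+v')/2$.

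At the first step, Lemma B.1 with action $1-a^\star$ gives $\mathsf O$ height $v$. With either action, it gives $\mathsf N$ height $(v+v')/2$.

Start from $(v,v')=(v_{j-1},0)$ and apply this $q$ times. Both $\mathsf O$ and $\mathsf N$ then have height $v_j$ at the first step of block $j$. These are the sites on which ranks up to $M_j$ land, so the induction continues to block $j+1$. Every rank is at most $M_J$, and a last application of Lemma B.1 at step 1 finishes the proof. ∎

*Proof of Theorem 4.2.* Let $t^\ast=\lceil(19\beta^3/g)^2\rceil$. Suppose an episode chooses action 1 at step 1 and all its selected balls $B_1,\dots,B_H$ have count at least $t^\ast$.

All own samples of $B_h$ move to the common point of $\mathsf Y$. By (F2), foreign samples contribute at most $16\beta\,b_h(B_h)$ to the estimate. So (P2) and (P3) give

$$\bar Q_h(B_h)\le g\mathbf 1[h=1]+\bar Q_{h+1}(B_{h+1})+18\beta^2/\sqrt{t^\ast},$$

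where $\bar Q_{H+1}=0$. Summing gives $\bar Q_1(B_1)<2g$, which contradicts Lemma B.2 and greedy selection.

Hence every episode that chooses action 1 raises a count that is below $t^\ast$ in one of at most $2H$ fixed lineages. All other episodes have regret $g$. Therefore

$$\mathrm{Regret}(K)\ge g(K-2Ht^\ast)\ge K^{1-\eta}/\beta^C,$$

since $2Ht^\ast\le\beta^{O(1)}\sqrt K$.

*A single initial state.* Let the grid planner be balanced, and number the episodes from 0. Put $\nu=\lceil\log_2K\rceil$ pairs of steps with zero reward in front of the construction.

The states at the first step of pair $i\in\{0,\dots,\nu-1\}$ are the integers $u\in[0,2^i)$. State $2^i-1$ lies in $\mathsf O$ and the others lie in $\mathsf N$. For $i=0$ there is just one state, the initial state.

Action $a$ at $u$ leads to a state in $\mathsf P$ that stores $u+2^i\chi$. Here $\chi=a$ in $\mathsf O$, and $\chi=(a+u)\bmod2$ in $\mathsf N$. Both actions then carry the stored number to the next pair. After the last pair, the number $k$ leads to the former initial state of episode $k$, and numbers $k\ge K$ lead anywhere. We place all these points near the vertex as in Section B.1.

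We show by induction, on $k$ and then $i$, that episode $k$ enters pair $i$ with $u=k\bmod2^i$. Earlier episodes visited $\mathsf O$ at that step $\lfloor k/2^i\rfloor$ times and $\mathsf N$ the remaining $k-\lfloor k/2^i\rfloor$ times. All of them moved to $\mathsf P$ with zero reward. A balanced planner therefore plays the parity of the number of earlier visits to its current cell. The site $\mathsf N$ occurs only for $i\ge1$, where $u\equiv k\pmod2$. In both cases $\chi$ is bit $i$ of $k$, which completes the induction.

Each episode thus reaches its former initial state, and the preceding analysis applies unchanged to the remaining steps. ∎

## C Regret Bound for AdaDiv

We treat both versions, and both the dividing and the copying rule, together. The argument follows the scheme of [4], with a simple form of the clipping idea of [13, 3].

**Lemma C.1.** *A non-root ball with $\mathrm{diam}(B)=r$ satisfies $\sum_iw_i^2\le4r^2/(H^2\iota)$ and $\bar D(B)\le4r$. Its mass at least triples between its birth and its split. Any ball of diameter $r$ is selected at most $\sigma^2/r^2$ times.*

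*Proof.* A ball of level $\ell\ge1$ is born with mass in $[\sigma^24^{\ell-1}/m,\ \sigma^24^{\ell-1}+1)$. All masses are at least one and $\sigma^2\ge4$. This gives the last two claims.

Let $s=\sum_iw_i^2$. We show that $s\le\Lambda/\mu$ once there is a sample. This holds after the first update and is preserved by splits. For a later update with new mass $\mu$ and $\alpha=\Lambda/\mu$,

$$(1-\alpha)s\le\frac{\mu-\Lambda}{\mu}\cdot\frac\Lambda{\mu-1}\le\alpha,$$

so $(1-\alpha)^2s+\alpha^2\le\alpha$. The lower bound on the birth mass now gives the first claim.

An update multiplies $\bar D-r$ by $1-\Lambda/\mu$, so $\mu(\bar D-r)$ does not increase. If $\bar D\le4r$ at birth, then $\bar D\le2r$ at the split, which is the required bound for the children. The root has $\bar D=1$. ∎

Let $e_h^k=\bar Q_h(B_h^k)-V_h^\star(X_h^k)$, evaluated at the start of episode $k$, and let $e_{H+1}^k=0$. For a step $h$ ball put $y(B)=\sum_iw_ie_{h+1}^i$. Let $y_h^k$ be the value of $y(B_h^k)$ at the start of episode $k$, and write $\mathrm{gap}_h^k=\mathrm{gap}_h(X_h^k,A_h^k)$.

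**Lemma C.2** (Optimism). *With probability at least $1-1/K$, for all $h$ and $k$,*

$$e_h^k\ge0,\qquad e_h^k+\mathrm{gap}_h^k\le2b(B_h^k)+y_h^k.$$

*Proof.* Fix a step, a non-root ball $B$ of the full tree, and a count at which it can be active. The weights are then deterministic. Along the samples of $B$, the terms

$$\xi_i=R_h^i+V_{h+1}^\star(X_{h+1}^i)-Q_h^\star(X_h^i,A_h^i)$$

are martingale differences with conditional range at most $H$. By Azuma–Hoeffding and Lemma C.1, $|\sum_iw_i\xi_i|\le2\,\mathrm{diam}(B)$ except with probability $2e^{-2\iota}$. Only levels up to $\log_2K$ occur, so we take a union bound over at most $2HKm^{\log_2K}$ choices.

On the resulting event, Assumption 1 and $\bar D\le4\,\mathrm{diam}(B)$ give, for all $(x,a)\in B$,

$$0\le\bar Q_h(B)-Q_h^\star(x,a)-\sum_iw_i\big(U_h^i-V_{h+1}^\star(X_{h+1}^i)\big)\le2b(B).$$

At the root, the upper bound and $\bar Q_h\ge Q_h^\star$ both follow from $b=H$. Backward induction on $h$ shows that all estimates are optimistic at all times. Finally, $U_h^i-V_{h+1}^\star(X_{h+1}^i)\le e_{h+1}^i$ in both versions. ∎

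**Lemma C.3** (Conservation). *Let $E_h=\sum_ke_h^k$. On the event of Lemma C.2, $\sum_ky_h^k\le\rho E_{h+1}$.*

*Proof.* Let $\phi(B)=\mu(B)y(B)\ge0$. A selection in episode $k$ changes it to

$$\phi(B)-(\Lambda-1)y_h^k+\Lambda e_{h+1}^k.\tag{5}$$

The sum of $\phi$ over active balls starts at zero and stays nonnegative. If the mass is divided, a split does not increase this sum. Hence $(\Lambda-1)\sum_ky_h^k\le\Lambda E_{h+1}$.

If the mass is copied, splits add at most $(m-1)\Sigma$, where $\Sigma$ is the sum of the final values of $\phi$ over all balls that split. In (5), with old mass $\mu$, the old value of $\phi$ is multiplied by

$$1-\frac{\Lambda-1}\mu\le\Big(\frac\mu{\mu+1}\Big)^{\Lambda-1}.$$

Over the life of a non-root ball that splits, the inherited value therefore shrinks by a factor of at most $3^{1-\Lambda}\le1/(2m)$. Each parent has at most $m$ children, so $\Sigma\le\Sigma/2+\Lambda E_{h+1}$. It follows that $(\Lambda-1)\sum_ky_h^k\le(2m-1)\Lambda E_{h+1}$. ∎

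*Proof of Theorem 4.3.* Work on the event of Lemma C.2. Define

$$G_h=\sum_k\mathrm{gap}_h^k,\qquad W_h=\sum_k2b(B_h^k)\,\mathbf 1\big[\mathrm{gap}_h^k<4b(B_h^k)\big].$$

When the indicator is zero, $2b$ is at most half the gap. Lemmas C.2 and C.3 thus give

$$E_h+G_h/2\le W_h+\rho E_{h+1}.$$

Multiplying by $\rho^{h-1}$ and summing yields $\sum_hG_h\le2\rho^H\sum_hW_h$.

The root contributes at most $2H\sigma^2$ to $W_h$. Any other contributing ball of diameter $r$ has a center with gap at most $(18L_V+8)r$, so this center lies in $Z_h^r$. There are at most $c_hr^{-z_h}$ such balls, each selected at most $\sigma^2/r^2$ times. Separating the dyadic scales at $r_0>0$,

$$W_h\le2H\sigma^2+(8L_V+4)\big(Kr_0+2c_h\sigma^2r_0^{-z_h-1}\big).$$

Take $r_0=(c_h\sigma^2/K)^{1/(z_h+2)}$. By the Bellman equations, the expected regret equals $\mathbb E\sum_hG_h$. The failure event adds at most $H^2$ to this expectation. ∎

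## D Examples of Planners

**AdaMB**: Run the algorithm of [1] on $[0,1]\times\{0,1\}$ with inputs $L_r,L_V\ge1$ and $L_T\ge0$. Its weights are uniform, so $\Lambda=1$. Its splitting rule gives $\mathrm{diam}(B)\le\tilde O(L_V)/\sqrt t$ and $\bar D(B)\le4\,\mathrm{diam}(B)$ [1, Lemmas B.2 and B.3].

For each finest state interval $A$, with center $\tilde x(A)$, it keeps the running minimum $\tilde V_h(A)$ of $\bar Q_h^{\max}$ on $A$, started at $H-h+1$. It then sets

$$\bar V_h(x)=\min_A\big(\tilde V_h(A)+L_V|x-\tilde x(A)|\big).$$

Choosing $A\ni x$ gives the upper bounds in (P3). Under the hypothesis of (P4), we have $\tilde V_h(A)\ge\psi(\tilde x(A))$, and $L_V\ge1$ gives $\bar V_h\ge\psi$.

The transition estimate moves each observed next state by at most the diameter of the ball that recorded it. Since $\bar V_{h+1}$ is $L_V$-Lipschitz, this changes the average in (P2) by at most $4L_V\mathrm{diam}(B)$. We absorb the change into $b_h$.

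The algorithm also adds a confidence term between $t^{-1/2}$ and $\tilde O(L_V)t^{-1/2}$, and the bias $(4L_r+L_V(5L_T+4))\,\mathrm{diam}(B)$. Hence

$$t^{-1/2}+\bar D(B)\le b_h(B)\le\beta/\sqrt t,$$

with $\beta$ polynomial in $H$, the inputs and logarithmic factors. Nonnegativity of the values follows by induction.

**UCBVI**: Its estimate is the minimum of the previous estimate, $H$, and the expression in (P2), with uniform weights and a bonus $b(t)=\tilde\Theta(H)/\sqrt t$ that decreases in $t$. Its value is $\bar V_h=\bar Q_h^{\max}$, so (P1)–(P4) hold. Values never increase. At a cell as in the definition of balance, the estimate of an action with count $t\ge1$ therefore equals $\min\{H,\bar V_{h+1}+b(t)\}$. This is nonincreasing in $t$, which gives balance under the stated tie-breaking.

**AdaDiv**: In the planning version, let $\bar V_h$ be the running minimum of $\min\{H,\bar Q_h^{\max}\}$. Then (P3) and (P4) are immediate. A ball of level $\ell\ge1$ has

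$$\tfrac18\sigma^24^\ell\le t\le\tfrac43\sigma^24^\ell,\qquad t\le\mu+\tfrac43\sigma^24^{\ell-1}\le2m\mu.$$

The root has $t\le\mu$ and $t\le\sigma^2$. So the forgetting rate is at most $2m\Lambda$, and (P2) holds with $\beta=O((H+L_V)\sigma)$. Lemma C.1 gives $b\ge\bar D$.
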